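# A short convergence proof for an adaptive forward-backward-forward splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chorobura, Necoara and Pesquet proved that Tseng's forward-backward-forward method, with a stepsize obtained from a scalar equation, converges for pseudo-monotone inclusions under a generalized Lipschitz condition. We give a shorter proof with the same hypotheses and conclusions. It uses one expansion of a square and the monotonicity of one function. The same inequalities yield the convergence rates, with a correction to one constant. In the Hölder regime, a single estimate replaces the original two cases and shows that one of the two stepsize equations is unnecessary.

**Key words:** pseudo-monotone inclusions, Tseng's method, adaptive stepsize, Fejér monotonicity.

## 1. Introduction

Throughout, $\mathbb H$ is a Euclidean space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We are concerned with the inclusion

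$$
0\in A\bar z+B\bar z+C\bar z, \tag{1}
$$

in which $B$ is Lipschitzian, $C$ is maximally monotone, and $A$ obeys a Lipschitz-type bound whose coefficients depend on the point. The sum is only assumed to be pseudo-monotone. Chorobura, Necoara and Pesquet [5] showed that this model includes convex quadratically constrained programs and certain fractional programs. They solve it by an adaptive forward-backward-forward algorithm (AFBF) without line search. Their main result, [5, Theorem 1], states that the whole sequence of iterates converges to a solution. Our purpose is to simplify its proof.

*Previous work.* The iteration and its Fejér inequality are due to Tseng [11]. Solodov and Svaiter [10] recognized it as a proximal step with a relative error, and Monteiro and Svaiter [7] derived complexity bounds from this viewpoint, which we borrow. Bùi and Combettes [4] give another derivation through warped resolvents. These works concern monotone operators. For Lipschitz operators, the method was extended to pseudo-monotone variational inequalities in [3] and to strongly quasiconvex minimization in [1].

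Without a global Lipschitz constant, one must also show that the stepsizes stay away from zero. Apart from [5], the closest work is that of Vankov, Nedić and Sankar [12] on extragradient methods. Both papers bound the displacement in advance, deduce Fejér monotonicity, and then bound the stepsizes from below through several auxiliary constants. Hölder continuous operators are treated in [6] for generalized monotone variational inequalities and in [13] for monotone inclusions. We know of no proof of [5, Theorem 1] other than the original one.

*Contributions.* We keep the classical Fejér strategy, since Fejér monotonicity is part of the statement, and reduce what is needed to carry it out.

(i) *Convergence.* The proof in [5] bounds the stepsizes from above, bounds three coefficients separately, and substitutes these four bounds into the stepsize equation. We use instead the threshold $\sigma$ already present in the rule. A stepsize below $\sigma$ solves the equation exactly, so one evaluation at $\sigma$ bounds it from below. Centering the iteration at the resolvent point gives the descent and residual estimates in one line each. The only facts we quote are the basic properties of resolvents and projections.

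(ii) *Rates.* The rates of [5, Theorems 2 and 3] follow from the same inequality. One constant in [5, Theorem 3(ii)] has to be changed, as we show by an example.

(iii) *Hölder regime.* In [5, Theorem 4], two cases are handled by two stepsize equations. We obtain the theorem from one estimate, which uses only the first equation.

## 2. Background

For $T\colon\mathbb H\to2^{\mathbb H}$, write $\operatorname{zer}T=\{z\mid 0\in Tz\}$. If $C$ is maximally monotone and $\gamma>0$, the resolvent $J_{\gamma C}$, characterized by

$$
p=J_{\gamma C}z\iff z-p\in\gamma Cp, \tag{2}
$$

is single-valued, everywhere defined and nonexpansive. So is the projection $\operatorname{proj}_X$ onto a nonempty closed convex set $X$; see [2, Chapters 4 and 23]. A sequence $(x_k)$ is *Fejér monotone* with respect to a set $S$ if $(\|x_k-z\|)$ is nonincreasing for every $z\in S$.

**Definition 1.** The operator $T$ is *pseudo-monotone* if, whenever $x^*\in Tx$ and $y^*\in Ty$,
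$$
\langle x^*,y-x\rangle\ge0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0 .
$$
It is *uniformly pseudo-monotone* with modulus $q\ge1$ and constant $\nu>0$ if the same premise implies $\langle y^*,y-x\rangle\ge\frac\nu2\|y-x\|^q$.

We apply this definition only with $x\in\operatorname{zer}T$ and $x^*=0$, in which case the premise always holds.

## 3. Assumptions

Set $X=\operatorname{dom}C$, $F=A+B$ and $T=F+C$. We suppose throughout that $\operatorname{zer}T\neq\varnothing$, and we work under the hypotheses of [5].

**Assumption 1.**

i) $C$ is maximally monotone, and $X$ is nonempty, closed and convex.

ii) $A$ is single-valued and continuous on $X$.

iii) $B$ is single-valued and $L_B$-Lipschitz on $X$, with $L_B>0$.

iv) $T$ is pseudo-monotone.

v) There are $\zeta,\tau>0$ such that, for all $x\in X$, $u\in\mathbb H$ and $\gamma>0$,
$$
\|x-J_{\gamma C}(x-\gamma u)\|\le\gamma(\zeta\|u\|+\tau). \tag{3}
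$$

vi) There are $\mu\in\,]0,2]$, $\theta,\beta\ge2$ and continuous functions $a,b,c\colon\mathbb H\to[0,+\infty[$ such that, for all $x,y\in X$,
$$
\|Ax-Ay\|^2\le a(x)\|x-y\|^\mu+b(x)\|x-y\|^\theta+c(x)\|x-y\|^\beta. \tag{4}
$$

We put $d(x)=\zeta\|Fx\|+\tau$. This function is positive and continuous on $X$.

## 4. The adaptive forward-backward-forward algorithm

Fix $0<\alpha_{\min}\le\alpha_{\max}<1$ and $\sigma>0$, and write $\rho=\sqrt{\alpha_{\max}}$.

### 4.1. The iteration

> **Algorithm AFBF** [5]. Take $x_0\in X$. For $k\ge0$, select $\gamma_k>0$ and set
> $$
> \begin{aligned}
> z_k&=x_k-\gamma_kFx_k, & p_k&=J_{\gamma_kC}z_k, & q_k&=p_k-\gamma_kFp_k,\\
> \hat x_k&=q_k-z_k+x_k, & x_{k+1}&=\operatorname{proj}_X\hat x_k .
> \end{aligned}
> $$

By (2), the residual $u_k=\gamma_k^{-1}(z_k-p_k)+Fp_k$ belongs to $Tp_k$. We measure both $x_k$ and $\hat x_k$ from $p_k$:
$$
v_k=x_k-p_k,\qquad e_k=\hat x_k-p_k=\gamma_k(Fx_k-Fp_k).
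$$
The definitions give
$$
v_k-e_k=x_k-\hat x_k=z_k-q_k=\gamma_ku_k. \tag{5}
$$
Let $\bar z\in\operatorname{zer}T$. Since $\bar z\in X$, projecting onto $X$ does not increase the distance to $\bar z$. Hence
$$
\begin{aligned}
\|x_k-\bar z\|^2-\|x_{k+1}-\bar z\|^2
&\ge\|p_k-\bar z+v_k\|^2-\|p_k-\bar z+e_k\|^2\\
&=\|v_k\|^2-\|e_k\|^2+2\gamma_k\langle u_k,p_k-\bar z\rangle .
\end{aligned} \tag{6}
$$
The last term is nonnegative by pseudo-monotonicity. Thus, at any iteration satisfying the relative error condition
$$
\|e_k\|\le\rho\|v_k\|, \tag{7}
$$
relations (6) and (5) give, respectively,
$$
\|x_{k+1}-\bar z\|^2\le\|x_k-\bar z\|^2-(1-\rho^2)\|v_k\|^2,
\qquad
\gamma_k\|u_k\|\le(1+\rho)\|v_k\|. \tag{8}
$$

### 4.2. First stepsize rule

Let $\mu=2$. For $x\in X$ and $\gamma>0$, define
$$
\ell(x,\gamma)=2\Big(L_B^2+a(x)+b(x)\big(\gamma d(x)\big)^{\theta-2}+c(x)\big(\gamma d(x)\big)^{\beta-2}\Big).
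$$
This function is positive, continuous, and nondecreasing in $\gamma$. In particular, $\gamma\mapsto\gamma^2\ell(x,\gamma)$ increases strictly from $0$ to $+\infty$. The first rule of [5] reads as follows.

> **Stepsize Choice 1.** Pick $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, and let $\bar\gamma_k$ be the positive root of $\gamma^2\ell(x_k,\gamma)=\alpha_k$. Take
> $$
> \gamma_k\in[\sigma,\bar\gamma_k]\ \text{ if }\sigma\le\bar\gamma_k,
> \qquad \gamma_k=\bar\gamma_k\ \text{ otherwise.} \tag{9}
> $$

**Lemma 1.** *With this choice, (7) holds for every $k$, and $\gamma_k^2\ge\min\{\sigma^2,\ \alpha_{\min}/\ell(x_k,\sigma)\}$.*

*Proof.* By (3), $\|v_k\|\le\gamma_kd(x_k)$. Using this in (4), and then $\gamma_k\le\bar\gamma_k$, we get
$$
\|e_k\|^2\le2\gamma_k^2\big(L_B^2\|v_k\|^2+\|Ax_k-Ap_k\|^2\big)
\le\gamma_k^2\ell(x_k,\gamma_k)\|v_k\|^2\le\rho^2\|v_k\|^2 .
$$
If $\gamma_k<\sigma$, then $\gamma_k=\bar\gamma_k$, so $\alpha_{\min}\le\gamma_k^2\ell(x_k,\gamma_k)\le\gamma_k^2\ell(x_k,\sigma)$. ∎

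#### 4.2.1. Convergence in the pseudo-monotone case

We can now prove the main theorem of [5].

**Theorem 1.** *Let Assumption 1 hold with $\mu=2$, let $\operatorname{zer}T\ne\varnothing$, and run AFBF with Stepsize Choice 1. Then:*

i) *$(x_k)$ is Fejér monotone with respect to $\operatorname{zer}T$;*

ii) *$\sum_k\|x_k-p_k\|^2<+\infty$ and $\sum_k\|z_k-q_k\|^2<+\infty$;*

iii) *$u_k\to0$, and $(x_k)$ and $(p_k)$ converge to the same point $\bar z\in\operatorname{zer}T$.*

*Proof.* i)–ii) By Lemma 1, (8) holds for every $k$ and every zero of $T$. Its first inequality gives i) and, on summation, $\sum_k\|v_k\|^2<+\infty$. Its second inequality and (5) give the rest of ii).

iii) By i), the iterates stay in a compact subset of $X$, on which $\ell(\cdot,\sigma)$ is bounded. Lemma 1 therefore gives
$$
\gamma_{\min}:=\inf_k\gamma_k>0 .
$$
Since $v_k\to0$, (8) yields $u_k\to0$.

Let $\bar z\in X$ be a cluster point of $(x_k)$, hence of $(p_k)$. By (2), the inclusion $u_k\in Tp_k$ can be written as
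$$
p_k=J_C(p_k+u_k-Fp_k).
$$
Passing to the limit along a subsequence gives $\bar z=J_C(\bar z-F\bar z)$, that is, $0\in T\bar z$. By i), the sequence $(\|x_k-\bar z\|)$ is then nonincreasing, and it has a subsequence tending to $0$. Thus $x_k\to\bar z$ and $p_k=x_k-v_k\to\bar z$. ∎

**Remark 1.** The particular powers in (4) played no role. Suppose that $\|Fx-Fy\|\le L(x,t)\|x-y\|$ whenever $x,y\in X$ and $\|x-y\|\le t$, where $L$ is positive, continuous, and nondecreasing in $t$. The same proof then applies with $\ell(x,\gamma)=L(x,\gamma d(x))^2$. This covers any finite number of powers at least $2$ in (4). It also covers the bound $L(x,t)=(L_0+L_1\|Fx\|)e^{L_1t}$ used in [12], with $L_0>0$ and $L_1\ge0$.

The rest of the paper concerns rates. Theorems 2 and 3 remain valid when $\gamma_{\min}$ is replaced by any positive lower bound on the stepsizes, such as the one in [5].

**Theorem 2.** *In the setting of Theorem 1, let $\bar z=\lim x_k$, $k_0\ge0$ and $k\ge1$. With minima taken over $k_0\le j<k_0+k$,*
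$$
\gamma_{\min}\min_j\|u_j\|\le\min_j\|x_j-\hat x_j\|\le(1+\rho)\min_j\|x_j-p_j\|\le\frac{\varepsilon_{k_0}}{\sqrt k},
$$
*where $\varepsilon_{k_0}=\frac{1+\rho}{\sqrt{1-\rho^2}}\|x_{k_0}-\bar z\|\to0$ as $k_0\to+\infty$.*

*Proof.* The first two inequalities follow from (5) and (8). For the third, sum the first inequality of (8) over $j$ to get $k(1-\rho^2)\min_j\|v_j\|^2\le\|x_{k_0}-\bar z\|^2$. ∎

#### 4.2.2. Rates in the uniformly pseudo-monotone case

Here it suffices to keep the last term of (6).

**Theorem 3.** *In the setting of Theorem 1, suppose that $T$ is uniformly pseudo-monotone with modulus $q\ge1$ and constant $\nu>0$. Put $\bar z=\lim x_k$ and $D_k=\|x_k-\bar z\|$. Let $R>0$ be an upper bound for $(\|p_k-\bar z\|)$ if $q\le2$, and for $(\|x_k-p_k\|)$ if $q>2$. Set $r=\min\{1-\alpha_{\max},\ \gamma_{\min}\nu R^{q-2}\}$.*

i) *If $q\in[1,2]$, then $D_k\le(1-r/2)^{k/2}D_0$.*

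ii) *If $q>2$ and $\bar r=r/(2^{q-1}R^{q-2})$, then*
$$
D_k\le D_0\Big(1+\tfrac{q-2}{2}\,\bar r\,D_0^{q-2}\,k\Big)^{-1/(q-2)} .
$$

*Proof.* Write $s=\|v_k\|$ and $t=\|p_k-\bar z\|$, so that $D_k\le s+t$. By (6), (7) and Definition 1,
$$
D_k^2-D_{k+1}^2\ge(1-\rho^2)s^2+\gamma_{\min}\nu t^q\ge r\big(s^2+R^{2-q}t^q\big).
$$

i) Since $t\le R$, the right-hand side is at least $r(s^2+t^2)\ge rD_k^2/2$. Iterating gives the claim.

ii) Since $s\le R$, the right-hand side is at least $rR^{2-q}(s^q+t^q)\ge\bar rD_k^q$. This recursion is classical [9, Chapter 2] and can be solved directly. If $D_{k+1}>0$, the tangent inequality for the convex function $y\mapsto y^{1-q/2}$ at $y=D_k^2$ gives
$$
D_{k+1}^{2-q}\ge D_k^{2-q}+\tfrac{q-2}2D_k^{-q}\big(D_k^2-D_{k+1}^2\big)\ge D_k^{2-q}+\tfrac{q-2}2\,\bar r .
$$
Summation proves the claim when $D_k>0$, and the claim is trivial when $D_k=0$. ∎

**Remark 2.** In [5, Theorem 3], the value $R=\sup_k\|p_k-\bar z\|$ is used in both parts. Part ii) can fail with that value. Take $\mathbb H=\mathbb R$, $M>0$, and
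$$
A=0,\quad B=\operatorname{Id},\quad C=M\operatorname{Id}+\mathcal N_{[-1,1]},\quad
\alpha_{\min}=\alpha_{\max}=\sigma=\tfrac12,\quad x_0=1,
$$
where $\mathcal N$ denotes the normal cone. Assumption 1 holds with $a=b=c=0$, $L_B=\zeta=1$ and $\tau=M$; for (3), note that $x=J_{\gamma C}(x+\gamma Mx)$ on $[-1,1]$. As this interval has diameter $2$, we may take $q=3$ and $\nu=M+1$.

The iteration gives $\gamma_k=1/2$, $p_k=x_k/(M+2)$ and $x_{k+1}=(x_k+p_k)/2$, with $\bar z=0$. In particular, $x_1>1/2$. With $R=1/(M+2)$ and any fixed $\gamma_{\min}\in\,]0,1/2]$, the bound in ii) would read
$$
x_1\le\big(1+\gamma_{\min}(M+1)/8\big)^{-1},
$$
which is false for large $M$. The order of convergence asserted in [5] is unaffected.

### 4.3. Second stepsize rule

Now let $\mu\in\,]0,2[$. Fix a tolerance $\epsilon\in\,]0,1[$, put $\delta=\epsilon/2$, and define
$$
\begin{aligned}
h(x,\gamma)&=2\big(L_B^2\gamma^2+b(x)d(x)^{\theta-2}\gamma^\theta+c(x)d(x)^{\beta-2}\gamma^\beta\big),\\
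\varphi_1(x,\gamma)&=h(x,\gamma)+2\delta^{\mu-2}a(x)\gamma^\mu,\\
\varphi_2(x,\gamma)&=\big(d(x)/\delta\big)^{2-\mu}h(x,\gamma)+2\delta^{\mu-2}a(x)\gamma^\mu .
\end{aligned}
$$
Each $\varphi_i(x,\cdot)$ increases continuously and strictly from $0$ to $+\infty$. After its two equations are multiplied by $2$ and $2\delta^{\mu-2}$, respectively, the second rule of [5] takes the following form.

> **Stepsize Choice 2.** Pick $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$. Let $\bar\gamma_k$ be the smaller of the positive roots of $\varphi_1(x_k,\gamma)=\alpha_k$ and $\varphi_2(x_k,\gamma)=\alpha_k$. Take $\gamma_k$ as in (9).

Treating a Hölder map as Lipschitzian up to a tolerance is an idea familiar from universal gradient methods [8]. Here it shows that the first equation alone enforces (7) until the tolerance is met.

**Lemma 2.** *If $\varphi_1(x_k,\gamma_k)\le\rho^2$ and $\|u_k\|>\epsilon$, then (7) holds.*

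*Proof.* Let $m=\max\{\|v_k\|,\gamma_k\delta\}$, so that $\|v_k\|^\mu\le m^\mu\le(\gamma_k\delta)^{\mu-2}m^2$. As in Lemma 1, (3) and (4) give
$$
\|e_k\|^2\le h(x_k,\gamma_k)\|v_k\|^2+2a(x_k)\gamma_k^2\|v_k\|^\mu
\le\varphi_1(x_k,\gamma_k)m^2\le\rho^2m^2 .
$$
By (5), $2\gamma_k\delta<\gamma_k\|u_k\|\le\|v_k\|+\|e_k\|\le2m$. Hence $m=\|v_k\|$, and (7) follows. ∎

**Theorem 4.** *Let Assumption 1 hold with $\mu\in\,]0,2[$, let $\bar z\in\operatorname{zer}T$, and run AFBF with Stepsize Choice 2. Denote by $\gamma_{\min}(\epsilon)$ the infimum of the stepsizes that this rule can return at points of*
$$
X_0=\{x\in X\mid\|x-\bar z\|\le\|x_0-\bar z\|\}.
$$
*Then $\gamma_{\min}(\epsilon)\ge\kappa\,\epsilon^{(2-\mu)/\mu}$ for some $\kappa>0$ independent of $\epsilon$. Moreover, for every positive integer*
$$
K\ge\frac{(1+\sqrt{\alpha_{\max}})^2\,\|x_0-\bar z\|^2}{(1-\alpha_{\max})\,\gamma_{\min}(\epsilon)^2\,\epsilon^2},
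$$
*there is $k<K$ with $\|u_k\|\le\epsilon$. Both assertions remain true if the equation involving $\varphi_2$ is deleted from the rule.*

*Proof.* Let $N>0$ be the maximum of $\max\{1,d(x)\}^{2-\mu}h(x,\sigma)+2a(x)\sigma^\mu$ over the compact set $X_0$. It does not depend on $\epsilon$. A stepsize $\gamma<\sigma$ returned at $x\in X_0$ solves one of the equations. All powers of $\gamma$ in these equations are at least $\mu$, and $\delta<1$. So, for some $i$,
$$
\alpha_{\min}\le\varphi_i(x,\gamma)\le(\gamma/\sigma)^\mu\varphi_i(x,\sigma)\le(\gamma/\sigma)^\mu\delta^{\mu-2}N .
$$
Therefore $\gamma_{\min}(\epsilon)\ge\sigma\min\{1,\alpha_{\min}/N\}^{1/\mu}\,\delta^{(2-\mu)/\mu}$, which is the first assertion.

Suppose now that $\|u_k\|>\epsilon$ for all $k<K$. Either version of the rule ensures $\varphi_1(x_k,\gamma_k)\le\rho^2$. By Lemma 2, (8) holds for these $k$, so that $x_k\in X_0$ and
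$$
K\gamma_{\min}(\epsilon)^2\epsilon^2<\sum_{k<K}\gamma_k^2\|u_k\|^2
\le(1+\rho)^2\sum_{k<K}\|v_k\|^2
\le\frac{(1+\rho)^2}{1-\rho^2}\|x_0-\bar z\|^2 .
$$
This contradicts the choice of $K$. ∎

## 5. Conclusion

The convergence theorem of [5] follows from the expansion (6) and from the monotonicity of $\ell$ in the stepsize. That monotonicity supplies both the relative error condition and the lower bound on the stepsizes. The rates come from the same expansion. In the Hölder regime, the $O(\epsilon^{-4/\mu})$ iteration bound of [5] holds with one scalar equation per iteration instead of two.
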